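# HOW MUCH DOES THE WEIGHTED CENTER TURN WHEN IT IS PULLED?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Liao [10] treats the objective of a linear program as an extra two-sided constraint and raises its upper bound. This drags the weighted center of Liao and Todd [11] along a curve. We ask how much the curve turns. Its total curvature can be exponential in the dimension. We show that a small random change of the bounds and the objective gives a polynomial bound in expectation, whatever the constraint matrix.

Let there be $m$ constraints in $R^n$ with unit normals. Add Gaussian noise of standard deviation $\sigma\le\min(1/3,n^{-1/2})$ to an objective of norm at most one, and uniform noise of size at least $\sigma\max(1,|b|)$ to each bound $b$. Count only the part of the curve inside the unit ball, and count infeasible problems as zero. Up to logarithmic factors in the pull and in $1/\sigma$, the logarithm of each weight then has expected total variation $O(1/\sigma)$, and the curve has expected total curvature $O(m/\sigma^2)$. If the lower bounds are dummy bounds, drawn at random within a factor of two, the curvature bound becomes $O(m\sqrt n/\sigma)$. The exponent of $\sigma$ in the first and third bounds is optimal. The curvature bounds extend to an unlimited pull, at a cost polynomial in $m$, $\log(1/\sigma)$ and the logarithm of the largest bound.

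**Key words.** weighted center, total curvature, smoothed analysis, linear programming.

## 1 Introduction

The problems studied here have two-sided constraints:

$$\max c^Tx,\qquad l\le A^Tx\le u. \tag{LP}$$

The $n\times m$ matrix $A$ has rank $n\ge2$. Its columns $a_i$ have Euclidean norm one, as in the implementation of [10]. We write $P$ for the feasible set and put $r:=(l+u)/2$ and $s:=(u-l)/2$.

For positive weights $d$, let $D:=\mathrm{diag}(d)$ and $x_c(d):=(ADA^T)^{-1}ADr$. Liao and Todd [11] show that, when $\mathrm{int}(P)\ne\emptyset$, the function

$$F(d):=x_c(d)^TADA^Tx_c(d)-l^TDu+\sum_i 1/d_i$$

has a unique minimizer. The corresponding point $x_c$ is the *weighted center*. It lies in $\mathrm{int}(P)$ and satisfies

$$d_i^{-2}=(a_i^Tx_c-l_i)(u_i-a_i^Tx_c),\qquad AD(A^Tx_c-r)=0. \tag{1}$$

Liao [10] appends the constraint $l_0\le c^Tx\le u_0$ and proves, under a regularity assumption, that the center approaches the optimal set as $u_0\to\infty$. He handles one-sided constraints by supplying large negative *dummy* lower bounds.

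We call the curve traced by the center the *pulled path*, and we ask for its total curvature. Two existing theories bear on this question, but neither answers it.

The first concerns the logarithmic central path. Its total curvature can be exponential (Allamigeon, Benchimol, Gaubert and Joswig [1]). Its average over the bounded regions of a generic arrangement is $O(n)$, by a theorem of Dedieu, Malajovich and Shub [4] that was refined by De Loera, Sturmfels and Vinzant [5]. Those proofs count complex solutions of polynomial systems. The equations of the pulled path contain a square root for each constraint, and clearing them multiplies the degree bounds by an exponential factor.

The second concerns piecewise linear paths. These can have exponentially many pieces [6]. Polynomial bounds after a random perturbation are due to Spielman and Teng [14] for the shadow vertex path, and to Li and Singer [9] for the lasso. Kelner and Spielman [8] and Bach, Black, Huiberts and Kafer [2] bound shadow paths without perturbing the matrix, in terms of the size of the polytope. These arguments count vertices or pieces, and the pulled path has neither.

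We prove smoothed bounds for the pulled path in which the matrix is not perturbed and no condition number of it appears. The proof removes one constraint and replaces it by a force, through a change of variables of Kac–Rice type. Our use of the Cauchy–Schwarz inequality is a continuous counterpart of the balance between slacks and multipliers in Bach and Huiberts [3] and in [2]. The passage to curvature uses the property that makes pulling work: the center responds to a bound that is far away.

Section 2 describes the path and the random model. Section 3 bounds the variation of the weights and the curvature for a finite pull. Section 4 sharpens the curvature bound for random dummy bounds, and Section 5 removes the limit on the pull. Section 6 gives an example with exponential curvature, which also shows that the dependence on $1/\sigma$ must be at least linear, up to logarithms.

## 2 The pulled path

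Suppose that $\mathrm{int}(P)\neq\emptyset$ and $c\ne0$. Put $\rho:=A^Tx-r$ and

$$\Phi(x):=\sum_{i=1}^m\sqrt{s_i^2-\rho_i^2},\qquad x(t):=\arg\max\{tc^Tx+\Phi(x):x\in P\}.$$

The maximizer is unique and interior. At $x(t)$ define

$$d_i:=(s_i^2-\rho_i^2)^{-1/2},\qquad y_i:=d_i\rho_i,\qquad h_i:=\frac{\partial y_i}{\partial\rho_i}=s_i^2d_i^3=\frac{(1+y_i^2)^{3/2}}{s_i}.$$

The optimality condition is $Ay=tc$. Hence $x(t)$ is analytic and, with dots denoting derivatives in $t$,

$$v:=\dot x=H^{-1}c,\qquad H:=\sum_ih_ia_ia_i^T,\qquad \frac{\dot h_i}{h_i}=3\frac{\dot d_i}{d_i}=\frac{3y_i\dot y_i}{1+y_i^2}. \tag{2}$$

**Lemma 2.1** *Let $z(t):=c^Tx(t)$ and $l_0<z(0)$. For $t\ge0$, the point $x(t)$ is the weighted center of the constraints of (LP) together with $l_0\le c^Tx\le u_0$, where*

$$u_0=z(t)+(z(t)-l_0)\left(t+\sqrt{1+t^2}\right)^2 .$$

*The weights of the original constraints are the $d_i$ above.*

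**Proof.** For the enlarged system, (1) says that the center is the stationary point of the strictly concave function $\Phi(x)+\sqrt{(c^Tx-l_0)(u_0-c^Tx)}$. With the stated $u_0$, the gradient of the last term at $x(t)$ is $tc$. □

Since $z(t)$ increases, so does $u_0$, and $4t^2\le(u_0-l_0)/(z(0)-l_0)$. We therefore use $t$ to measure the pull. A bound that is logarithmic in $t$ is logarithmic in $u_0$.

Let $\hat v:=v/\|v\|$, and let $\chi$ be the indicator of $\|x\|<1$. We study

$$K(T):=\int_0^T\chi\left\|\frac{d\hat v}{dt}\right\|dt,\qquad V_i(T):=\int_0^T\chi\left|\frac{\dot d_i}{d_i}\right|dt .$$

Both are set to zero if $\mathrm{int}(P)=\emptyset$. If the unit of length is chosen so that $P$ lies in the open unit ball, they are the total curvature of the path and the total variation of $\log d_i$ on $[0,T]$.

By (2), $\hat v$ depends on $t$ only through $h$. Writing $f_i:=\|\partial\hat v/\partial\log h_i\|$, we have

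$$K(T)\le\sum_{i=1}^mK_i,\qquad K_i:=\int_0^T\chi f_i\,|\dot h_i/h_i|\,dt. \tag{3}$$

**Definition 1** *Let $0<\sigma\le1/3$. In a* $\sigma$-perturbed problem *the matrix $A$ is fixed, while $c$ and the $2m$ bounds are independent. The vector $c$ is Gaussian with mean $\bar c$, $\|\bar c\|\le1$, and covariance $\sigma^2I$. Each bound is uniform on an interval $[\bar b-\alpha,\bar b+\alpha]$ of its own, with $\alpha\ge\sigma\max(1,|\bar b|)$.*

*Such a problem has* random dummy bounds *if each $u_i$ is uniform on $[\bar u_i-\sigma,\bar u_i+\sigma]$ with $|\bar u_i|\le1$, and each $l_i$ is uniform on $[-2M_i,-M_i]$ with $M_i\ge30$.*

The numbers $M_i$ may differ by arbitrarily large factors. Throughout, $C$ denotes an absolute constant that may change from line to line, and

$$\kappa:=1+\sigma\sqrt n\ge E\|c\|,\qquad \Lambda:=\log(2+T).$$

## 3 The variation of the weights and the curvature

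In this section and the next we subtract $\epsilon\|x\|^2/2$ from $\Phi$, with $\epsilon>0$. This adds $\epsilon I$ to $H$ and otherwise preserves (2) and (3). Our bounds will not depend on $\epsilon$. As $\epsilon\to0$ the path converges together with its derivatives, and $\chi$ is lower semicontinuous. The bounds therefore hold for $\epsilon=0$ by Fatou's lemma.

Fix $i$ and condition on the bounds of the other constraints. We may assume that these define a set with nonempty interior. We drop the index from $a_i,l_i,u_i,r_i,s_i,h_i$ and $f_i$.

For $g\in R^n$, let $\xi(g)$ maximize $g^Tx+\Phi(x)$ when the $i$-th constraint and the $i$-th term of $\Phi$ are deleted. The map $\xi$ is smooth, and its Jacobian is symmetric and positive definite. For real $\eta$, put

$$p:=a^T\xi(tc-\eta a),\qquad S:=\nabla\xi(tc-\eta a),\qquad R:=a^TSa,\qquad\theta:=\frac{\eta}{\sqrt{1+\eta^2}} .$$

In integrals over $\eta$, the indicator $\chi$ is evaluated at $\xi(tc-\eta a)$.

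**Lemma 3.1** *Fix $t$ and $c$. The equation $r=p-s\theta$ defines a diffeomorphism from the pairs $(\eta,s)$ with $s>0$ onto the pairs $(l,u)$ for which $\mathrm{int}(P)\ne\emptyset$. Under this map $x(t)=\xi(tc-\eta a)$, $y_i(t)=\eta$, and*

$$dl\,du=2(R+1/h)\,d\eta\,ds,\qquad \dot y_i=\frac{a^TSc}{R+1/h}. \tag{4}$$

*Moreover, for each $\eta$,*

$$\int_0^\infty f\,\frac{ds}{s}\le\pi. \tag{5}$$

**Proof.** A point $x$ equals $x(t)$ and has $y_i=\eta$ exactly when $x=\xi(tc-\eta a)$ and $a^Tx-r=s\theta$. This gives the bijection. We have $\partial r/\partial\eta=-(R+1/h)$ and $dl\,du=2\,dr\,ds$. Differentiating $r=p-s\theta$ in $t$ with $r$ and $s$ fixed gives the formula for $\dot y_i$.

Now vary $s$ with $\eta$ fixed. The point $x(t)$ stays where it is, so the only $h_j$ that changes is $h=(1+\eta^2)^{3/2}/s$. Since $H=S^{-1}+haa^T$,

$$v=Sc-\frac{h}{1+hR}(a^TSc)\,Sa .$$

This nonzero vector moves monotonically along a segment. Its direction thus turns by at most $\pi$, which is (5). □

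Let $\varphi$ be the joint density of $(l,u)$, and let $E_c$ denote expectation over $c$. By (2) and (4),

$$EK_i=E_c\int_0^T\!\!\int\chi\,|a^TSc|\,\frac{|\eta|}{1+\eta^2}\left(\int_0^\infty 3f\cdot2\varphi\,ds\right)d\eta\,dt. \tag{6}$$

The same formula with $3f$ replaced by $1$ gives $EV_i(T)$.

We shall use three monotonicity estimates. Let $Z$ be an interval, of length $|Z|$, that does not depend on the variable being integrated. Then

$$\int_0^T\chi\,c^TSc\,dt\le2\|c\|, \tag{7}$$

$$\int 1\{p\in Z\}\,R\,d\eta\le|Z|, \tag{8}$$

$$E_c\big[1\{p\in Z\}\,R\big]\le\frac{|Z|}{2\sigma t}. \tag{9}$$

For (7), note that $c^TSc\ge0$ is the derivative of $c^T\xi$ in $t$, and that $|c^T\xi|\le\|c\|$ when $\chi=1$. For (8), use $\partial p/\partial\eta=-R$. For (9), write $c=c'+\gamma a$ with $c'\perp a$. Then $\partial p/\partial\gamma=tR$, and $\gamma$ is independent of $c'$ and has density at most $1/(2\sigma)$.

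**Lemma 3.2** *Let $0\le\omega(t,c,\eta)\le1/\sigma$, and suppose that*

$$E_c\int_{-Y}^{Y}\chi\,\omega R\,d\eta\le\frac{6Y}{\sigma t}\qquad\text{for all } t>0,\ Y\ge1. \tag{10}$$

*Then*

$$I(\omega):=E_c\int_0^T\!\!\int\chi\,\omega\,|a^TSc|\,\frac{|\eta|}{1+\eta^2}\,d\eta\,dt\le\frac{C\sqrt\kappa\,\Lambda^{3/2}}{\sigma}.$$

**Proof.** By (8) with $Z=[-1,1]$, the left side of (10) is also at most $2/\sigma$. It is therefore at most $12Y/(\sigma(t+Y))$. This and (7) give

$$E_c\int_0^T\!\!\int_{-Y}^Y\chi\omega R\,d\eta\,dt\le\frac{12Y}{\sigma}\log\Big(1+\frac TY\Big),\qquad E_c\int_0^T\!\!\int_{-Y}^Y\chi\omega\,c^TSc\,d\eta\,dt\le\frac{4Y\kappa}{\sigma}.$$

Split the $\eta$-axis into the piece $|\eta|\le Y=1$ and the pieces $Y/2<|\eta|\le Y$ for $Y=2,4,8,\ldots$. On each piece $|\eta|/(1+\eta^2)\le2/Y$. Also $|a^TSc|^2\le R\,c^TSc$. By the Cauchy–Schwarz inequality, a piece contributes at most

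$$\frac{14}{\sigma}\sqrt{\kappa\log(1+T/Y)}.$$

There are at most $C\Lambda$ pieces with $Y\le T$. The contributions of the others are bounded by a geometric series. □

We can now prove the general bound.

**Theorem 3.3** *For every $\sigma$-perturbed problem, every $T>0$ and every $i$,*

$$EV_i(T)\le\frac{C\sqrt\kappa}{\sigma}\log^{3/2}(2+T),\qquad EK(T)\le\frac{Cm\sqrt\kappa}{\sigma^2}\log^{3/2}(2+T).$$

**Proof.** Let $l$ and $u$ have midpoints $\bar l,\bar u$ and half-lengths $\alpha,\beta$. Put

$$\bar p:=\tfrac{1-\theta}2\bar l+\tfrac{1+\theta}2\bar u,\qquad\tau:=\tfrac{1-\theta}2\alpha+\tfrac{1+\theta}2\beta,\qquad\omega:=\tau^{-1}1\{|p-\bar p|\le\tau\}.$$

Since $\tau\ge\sigma$, we have $\omega\le1/\sigma$. Condition (10) follows from (9).

For fixed $\theta$, the integral $\int_0^\infty2\varphi\,ds$ is at most the density at $p$ of $\frac{1-\theta}2l+\frac{1+\theta}2u$. This is a sum of two independent uniform variables whose half-lengths add up to $\tau$. Hence

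$$\int_0^\infty2\varphi\,ds\le\omega, \tag{11}$$

and $EV_i(T)\le I(\omega)$.

Next suppose that $\chi=1$ and $\varphi>0$. Then $|p-\bar p|\le\tau$. Also $p-l\le1+|\bar l|+\alpha\le3\alpha/\sigma$, and likewise $u-p\le3\beta/\sigma$. Thus

$$2s\tau=\alpha(u-p)+\beta(p-l)\le6\alpha\beta/\sigma .$$

Since $\varphi=1/(4\alpha\beta)$, we obtain $2s\varphi\le3\omega/(2\sigma)$, and the right side does not depend on $s$. Now (5) and (6) give $EK_i\le(9\pi/2\sigma)I(\omega)$. Apply Lemma 3.2, average over the other bounds, and use (3). □

## 4 Random dummy bounds

The second factor $1/\sigma$ in Theorem 3.3 arises because the noise changes $h$ by a relative amount of only about $\sigma$. A dummy bound can be changed by a factor of two without affecting the part of $P$ in the unit ball. This removes the extra factor.

**Theorem 4.1** *For every $\sigma$-perturbed problem with random dummy bounds and every $T>0$,*

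$$EK(T)\le\frac{Cm\sqrt n}{\sigma}\log^{3/2}\frac{2+T}{\sigma}.$$

**Proof.** We keep the notation of Section 3, write $M$ for $M_i$, and bound $EK_i$. Let $\delta:=u-p$ and $\lambda:=p-l$ be the near and far slacks. Then

$$\eta=\frac{\lambda-\delta}{2\sqrt{\lambda\delta}},\qquad h=\frac{(\lambda+\delta)^2}{4(\lambda\delta)^{3/2}}. \tag{12}$$

Wherever $\chi\varphi>0$ we have

$$\varphi=\frac1{2\sigma M},\qquad\delta\le3,\qquad9\delta\le\lambda\le2M+1,\qquad\eta\ge1 .$$

We split the integral (6) according to the size of $\delta$.

*The region $\delta\le\sigma+\eta/t$.* Here $2s\varphi\le2\omega'$, where

$$\omega':=\sigma^{-1}1\{|p-\bar u|\le2\sigma+|\eta|/t\}.$$

For $|\eta|\le Y$, this confines $p$ to an interval of length $4\sigma+2Y/t$. So $\omega'$ satisfies (10), by (9) when $Y\le\sigma t$ and by (8) when $Y>\sigma t$. By (5) and Lemma 3.2, the region contributes at most

$$6\pi I(\omega')\le C\sqrt\kappa\,\Lambda^{3/2}/\sigma. \tag{13}$$

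*The region $\delta>\sigma+\eta/t$.* Here $\eta<3t$ and $t>1/3$. Write $c=c'+\gamma a$ as before, and put

$$\zeta:=\gamma-\eta/t,\qquad c_0:=c'+\zeta a .$$

Then $x(t)=\xi(tc_0)$. For fixed $t$ and $c'$ we use the variables $(\zeta,\delta,\lambda)$. The quantities $p,S,R$ and $\chi$ do not depend on $\delta$ or $\lambda$, and

$$v=Sc_0+\mu\,Sa,\qquad\mu=\frac{\eta/t-h\,a^TSc_0}{1+hR}.$$

By (12), $\mu$ is a rational function of $\sqrt\lambda$ of degree at most four. Unless it is constant, it takes each value at most four times. Hence $\tilde f:=\|\partial\hat v/\partial\log\lambda\|$ satisfies

$$\int\tilde f\,\frac{d\lambda}{\lambda}\le4\pi. \tag{14}$$

A change of $\lambda$ changes both $h$ and $c$. Since $\lambda\ge9\delta$, (12) gives $\partial\log h/\partial\log\lambda\ge1/4$ and $0\le\partial\eta/\partial\log\lambda\le\eta$. By the chain rule,

$$f\le4\tilde f+\frac{4\eta}{t}\,\frac{\|H^{-1}a\|}{\|v\|}. \tag{15}$$

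We estimate the contributions of the two terms separately.

For the first term, change variables in (6) using $2\,d\eta\,ds=h\,d\delta\,d\lambda$, and note that $\eta h/(1+\eta^2)\le1/(2\delta)$. Restrict $\delta$ to $(\Delta/2,\Delta]$, where $\Delta$ is a power of two between $\sigma$ and $4$. Then $|\gamma-\zeta|\le\Delta$. Therefore $|a^TSc|\le|a^TSc_0|+\Delta R$, and the density of $\gamma$ is at most $C\sigma^{-1}e^{-|\zeta-a^T\bar c|/\Delta}$. Both bounds are independent of $\delta$ and $\lambda$. Integrating first in $\lambda$ by (14), and then in $\delta$, gives

$$\iint\frac{\varphi\tilde f}{\delta}\,d\lambda\,d\delta\le\frac{C}{\sigma\Delta}\int_{\Delta/2}^{\Delta}1\{|p+\delta-\bar u|\le\sigma\}\,d\delta\le\frac C\Delta\,1\{|p-\bar u|\le2\Delta\}.$$

So this range of $\delta$ contributes at most $C(\sigma\Delta)^{-1}\langle\,|a^TSc_0|+\Delta R\,\rangle$, where

$$\langle g\rangle:=E_{c'}\int_{1/3}^T\!\int\chi\,1\{|p-\bar u|\le2\Delta\}\,e^{-|\zeta-a^T\bar c|/\Delta}\,g\,d\zeta\,dt .$$

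Since $\partial p/\partial\zeta=tR$, we have $\langle R\rangle\le C\Delta\Lambda$. Estimate (7), with $c_0$ for $c$ and $\eta=0$, gives $\langle c_0^TSc_0\rangle\le C\Delta\kappa$. By the Cauchy–Schwarz inequality, the contribution is at most $C(\sqrt{\kappa\Lambda}+\Delta\Lambda)/\sigma$. Summing over $\Delta$ gives

$$\frac C\sigma\left(\sqrt{\kappa\Lambda}\,\log\frac1\sigma+\Lambda\right). \tag{16}$$

For the second term of (15), return to (3). We have $|\dot h/h|\le3|\dot y_i|/\eta\le3h\|v\|/\eta$. The integrand is thus at most

$$\frac{12\chi\,h\|H^{-1}a\|}{t}=\frac{12\chi\,\|Sa\|}{t\,(R+1/h)}.$$

Put $\omega_0:=\int_0^\infty2\varphi\,ds$. By (4), the contribution is at most

$$12\int_{1/3}^T\frac{dt}{t}\;E_c\int_0^{3t}\chi\,\omega_0\|Sa\|\,d\eta .$$

Here $\omega_0\le1/\sigma$ by (11), and $\int\omega_0R\,d\eta\le1$ by (4). The argument for (9), applied to each coordinate of $c$, gives $E_c[\chi\,\mathrm{tr}\,S]\le n/(\sigma t)$. Since $\|Sa\|^2\le R\,\mathrm{tr}\,S$, the Cauchy–Schwarz inequality bounds the inner expectation by $\sqrt{3n}/\sigma$. The contribution is therefore at most

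$$C\sqrt n\,\Lambda/\sigma. \tag{17}$$

Add (13), (16) and (17), use $\kappa\le2n$, and sum over $i$. □

## 5 The whole path

To let $T\to\infty$ we need a crude bound that always holds, and an estimate for the final approach to the optimal vertex.

**Lemma 5.1** *Every instance of (LP) with $c\ne0$ has $K(\infty)\le2^{Cm}$.*

**Proof.** The total curvature is $\pi$ times the average, over unit vectors $w$, of the number of zeros of $w^T\dot x(t)$; see Milnor [12]. For almost every $w$ these zeros are isolated, by analyticity. With $\rho=A^Tx-r$, consider the system

$$b_i^2+\rho_i^2=s_i^2,\quad b_iy_i=\rho_i,\quad b_i^3y_i'=s_i^2a_i^Tv\quad(1\le i\le m),$$

$$Ay=tc,\qquad Ay'=c,\qquad w^Tv=0$$

in the unknowns $(t,x,v,b,y,y')$. Its solutions with $b>0$ correspond to the zeros, and they are isolated points of the real solution set. A subset of $R^N$ defined by equations of degree at most four has at most $4\cdot7^{N-1}$ connected components [13]. Here $N\le6m$. □

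**Lemma 5.2** *Suppose that the bounds of a $\sigma$-perturbed problem never exceed $M$ in absolute value, and let $X\ge\max(M,m)$. There is an absolute constant $C_1$ such that $K(\infty)\le K(X^{C_1})+1$ with probability at least $1-Cm3^m/(\sigma X)$.*

**Proof.** Let $B$ index $n$ independent columns of $A$, and let $q_j$, $j\in B$, be the columns of $A_B^{-T}$. Choosing one bound of each constraint in $B$ gives a vector $b_B$ and a point $x_B=A_B^{-T}b_B$. There are at most $3^m$ pairs $(B,b_B)$. We require that $\|c\|\le X$, that $|s_i|\ge1/X$ for all $i$, and that every pair satisfies the following conditions.

(a) $|c^Tq_j|\ge\|q_j\|/X$ for $j\in B$.

(b) For $i\notin B$, the number $a_i^Tx_B$ is at distance at least $1/X$ from $l_i$ and from $u_i$.

(c) If $\|x_B\|\le2$, then $\|A_B^{-1}\|\le X$.

The bounds, and the components of $c$ along unit vectors, have densities at most $1/(2\sigma)$. So (a) and (b) fail for a given pair with probability at most $Cm/(\sigma X)$. If $\|A_B^{-1}\|>X$, then some $\|q_j\|$ exceeds $X/\sqrt n$. Given the other bounds, $\|x_B\|\le2$ then confines $b_j$ to an interval of length at most $4\sqrt n/X$. Thus (c) fails with probability at most $Cm/(\sigma X)$ as well. The requirements on $s$ and $c$ are handled by the density bound and Markov's inequality. This gives the stated probability.

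Assume that all requirements hold and that $\mathrm{int}(P)\ne\emptyset$. Let $x^*=x_B$ be an optimal vertex. By (b) it is nondegenerate. Hence, by (a), every $x\in P$ satisfies

$$c^T(x^*-x)=\sum_{j\in B}|c^Tq_j|\,|a_j^T(x-x^*)|\ge\|x-x^*\|/X .$$

Since $0\le\Phi\le mM\le X^2$, we get $\|x(t)-x^*\|\le X^3/t$. If $\|x^*\|>2$, then $\chi=0$ for $t\ge X^3$ and we are done. Otherwise $\|A_B^{-1}\|\le X$.

Let $t$ exceed a sufficiently large fixed power of $X$, and let $O^*$ hide a fixed power of $X$. By (b), $y_i$ and $h_i$ are $O^*(1)$ for $i\notin B$. From $Ay=tc$ we obtain, for $j\in B$,

$$y_j=t\,c^Tq_j+O^*(1),\qquad 1/X\le|c^Tq_j|\le X^2 .$$

Thus $h_j=O^*(t^3)$ and $\|H^{-1}\|=O^*(t^{-3})$. It follows that $\dot y_i=O^*(t^{-3})$ for $i\notin B$, and hence $\d\!\!\;y_j/dt=c^Tq_j+O^*(t^{-3})$ for $j\in B$. By (2), $\dot h_j/h_j=3/t+O^*(t^{-2})$ for $j\in B$. Therefore $\dot H=(3/t)H+O^*(t)$, and

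$$\dot v=-H^{-1}\dot Hv=-\frac3t\,v+O^*(t^{-2})\,\|v\| .$$

The first term does not turn $v$. So $\|d\hat v/dt\|=O^*(t^{-2})$, whose integral beyond a suitable power of $X$ is at most one. □

**Theorem 5.3** *Suppose that the bounds of a $\sigma$-perturbed problem never exceed $M\ge1$ in absolute value, and put $L:=m+\log(M/\sigma)$. Then*

$$EK(\infty)\le Cm\sqrt\kappa\,L^{3/2}/\sigma^2 .$$

*If the problem has random dummy bounds, then*

$$EK(\infty)\le Cm\sqrt n\,L^{3/2}/\sigma .$$

**Proof.** Take $X=2^{C'm}M/\sigma$ with $C'$ large. By Lemma 5.1, the exceptional event of Lemma 5.2 adds at most one to the expectation. Thus $EK(\infty)\le EK(X^{C_1})+2$. Apply Theorems 3.3 and 4.1. □

## 6 A lower bound

The polytope below is a folding construction of a familiar kind. Its objective comes from the sawtooth expansion of a parabola, as in Yarotsky [15]. Huiberts, Lee and Zhang [7] used a related folding to obtain smoothed lower bounds for the simplex method. Here one very distant dummy bound holds the center at one end of the polytope, and the pull then drags it across all the folds.

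**Theorem 6.1** *Let $k$ be sufficiently large and $0<\sigma\le2^{-k}/(100k)$. There is a $\sigma$-perturbed problem with random dummy bounds such that $n=k+1$, $m=2k+2$, all $M_i\le256^k$, and $P$ always has nonempty interior and lies in the open unit ball. For one of its constraints $i$, with probability at least $1/2$,*

$$K(64^k)\ge\frac{2^k}{C\sqrt k},\qquad V_i(64^k)\ge\frac{2^k}{C}.$$

*The same inequalities hold when all data take their mean values.*

**Proof.** The variables are $x_0,\ldots,x_k$, and $\bar c_j=2^{-j-1}$. Before perturbation the constraints are

$$x_j-x_{j-1}\le0,\quad x_j+x_{j-1}\le2^{-j}\quad(1\le j\le k),\qquad -x_k\le2^{-k},\qquad x_0\le1,$$

the first $2k$ being divided by $\sqrt2$. Take $M_i=256^k$ for the last constraint and $M_i=30$ for the others.

For every outcome, the point $x_j=-j2^{-k}/(2k)$ is interior, and $|x_j|\le2^{-j-1}+2^{2-k}$ on $P$. So $P$ lies in the open unit ball. On $P$, the last term of $\Phi$ depends only on $x_0$, is at most $C16^k$, and has derivative at most $-16^k/C$. The other terms add up to at most $Ck$.

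By Markov's inequality, $\|c-\bar c\|_1\le2^{-k-2}$ with probability at least $1/2$. Assume this. Then

$$c_j-\sum_{j'>j}|c_{j'}|\ge2^{-k-2}\qquad(0\le j\le k). \tag{18}$$

The first $2k$ perturbed constraints read

$$x_j\le g_j(x_{j-1}):=\min(x_{j-1}+\epsilon_j,\ 2^{-j}+\epsilon_j'-x_{j-1}),\qquad|\epsilon_j|,|\epsilon_j'|\le\sqrt2\,\sigma .$$

Let $G(x_0)$ be the point with first coordinate $x_0$ that satisfies all of these with equality. Without noise, and for $x_0\in[0,1/2]$, its $j$-th coordinate is $\mathrm{dist}(x_0,2^{-j}\mathbb Z)$. Each $g_j$ is 1-Lipschitz, so the noise changes each coordinate by at most $2^{-k}/70$. In particular, $G(x_0)\in P$ for $x_0\in[0,1/2]$.

Given $x\in P$, set the gaps $g_j(x_{j-1})-x_j$ to zero one at a time, keeping the other gaps fixed. Each step raises $x_j$ by the gap and moves every later coordinate by at most the same amount. Hence (18) gives

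$$c^T(G(x_0)-x)\ge2^{-k-2}\|G(x_0)-x\|_\infty. \tag{19}$$

It also shows that $c^TG(x_0)$ increases with slope at least $2^{-k-2}$.

We now compare the value of $tc^Tx+\Phi(x)$ at $x(t)$ with its value at three feasible points.

- At $t=8^k$, comparison with $G(0)$ gives $x_0(t)\le C2^{-k}$.
- At $t=64^k$, comparison with $G(1/2)$ gives $x_0(t)\ge1/2-C2^{-k}$.
- If $t\ge8^k$ and $x_0(t)\in[0,1/2]$, compare with $G(x_0(t))$. The last term of $\Phi$ cancels, and (19) gives $\|G(x_0(t))-x(t)\|_\infty\le Ck4^{-k}$.

Consequently, for $t\in[8^k,64^k]$, the path passes in order through points $x^{(q)}$, $2^{k-2}\le q\le3\cdot2^{k-2}$, with

$$x_0^{(q)}=q2^{-k-1},\qquad\left|x_j^{(q)}-\mathrm{dist}(q2^{-k-1},2^{-j}\mathbb Z)\right|\le2^{-k}/40 .$$

Every coordinate of the chord $x^{(q+1)}-x^{(q)}$ is at most $2^{-k}$ in absolute value. The last coordinate is at least $2^{-k-2}$ in absolute value, and its sign alternates with $q$. Consecutive chords therefore make an angle of at least $1/(2\sqrt{k+1})$. The total curvature of a curve is at least that of any inscribed polygon [12]. This proves the bound on $K$.

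Finally, let $i$ be the constraint $x_k\le x_{k-1}+\epsilon_k$. Its slack at $x^{(q)}$ is at most $2^{-k}/10$ for $q\equiv0\pmod4$, and at least $9\cdot2^{-k}/10$ for $q\equiv2\pmod4$. Its far slack varies over $P$ by a factor of at most $31/29$. So $d_i$ changes by a factor of at least two between these points, which proves the bound on $V_i$. □

Take $\sigma=2^{-k}/(100k)$ and $T=64^k$. Then $m$, $n$ and $\log T$ are all $O(\log(1/\sigma))$, while

$$EV_i(T)\ge\frac{1}{C\sigma\log(1/\sigma)},\qquad EK(T)\ge\frac{1}{C\sigma\log^{3/2}(1/\sigma)} .$$

Thus $\sigma^{-1}$ cannot be replaced by a smaller power of $1/\sigma$ in the first bound of Theorem 3.3 or in Theorem 4.1. This remains so if extra factors polynomial in $m$ and $\log T$ are allowed.

## 7 Conclusions

The pulled center can turn exponentially often, with bounds and a pull of size only $2^{O(n)}$. For problems in the unit ball, an inverse polynomial perturbation of the bounds and the objective removes this behavior in expectation, and it leaves the matrix and its sparsity unchanged. With random dummy bounds, the largest expected curvature grows like $1/\sigma$, up to factors polynomial in $m$, $\log T$ and $\log(1/\sigma)$.

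The bound on the weights has a direct use. Suppose that $P$ lies in the unit ball, and that a stored copy of $d_i$ is refreshed whenever it is wrong by a factor of two. The stored weights then approximate $ADA^T$ within a factor of two along the path up to $T$. The expected number of rank-one changes is $O(m\sqrt\kappa\,\sigma^{-1}\log^{3/2}(2+T))$. We have not bounded the number of Newton steps needed to follow the path.

Two questions remain open. For general two-sided constraints, our results place the exponent of $1/\sigma$ in the expected curvature between one and two. We also do not know whether reversing inequalities at random, as in [4], suffices for a polynomial bound.
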